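# Far from Linear without Short Cycles: Limits of the Axiomatics of Restricted Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sauerwald, Skiba, Fermé and Meyer characterised the choice functions on union-closed domains that are induced by a linear order of sets. Their axioms include a scheme that forbids cycles of every length. We ask on what fraction of its inputs a function on $n$ alternatives must agree with a linear one if the scheme holds only up to length $L$. For every $\varepsilon>0$ there is $c>0$ such that, for large $n$, some function on the full powerset satisfies the axioms up to length $cn$, yet agrees with each linear choice function on at most an $\varepsilon$-fraction of the inputs. This length is optimal up to a logarithmic factor: on every union-closed domain, $L=\omega(n\log n)$ forces agreement $1-o(1)$. For $2\le L\le n$ we determine the logarithm of the guaranteed agreement up to polylogarithmic factors. Moreover, our examples can be drawn at random so that, with high probability, the answers to $2^{cn}$ adaptive queries are those of a linear choice function. Hence no other axiomatisation allows them to be refuted with subexponentially many queries. We also give an application to theory change.

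## 1 Introduction

A choice function over a set $A$ of alternatives receives a set $S\subseteq A$ and selects a part of it. In the framework of Sauerwald, Skiba, Fermé and Meyer [15], inputs come from a family $\mathbb S$ and outputs from a family $\mathbb E$ of realizable sets. A *linear* choice function ranks the members of $\mathbb E$ and returns the first one contained in $S$. The first set $K$ of the ranking also serves as a fallback. For union-closed $\mathbb S$, the representation theorem of [15] characterises these functions by six postulates and a scheme (SS5), which excludes cycles of revealed preference of every length.

The theorem says nothing about a function that violates an instance of the scheme. Such a function may still be mostly linear.

**Example 1.1.** A guest is offered some of $A=\{\mathtt{tea},\mathtt{coffee},\mathtt{juice}\}$. When offered exactly two drinks she takes one, choosing tea over coffee, coffee over juice, and juice over tea. Otherwise she takes everything on offer. With $K=A$, she satisfies all postulates except (SS5), which fails for a cycle of length three. Any ranking that begins with
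$$A,\quad\{\mathtt{tea},\mathtt{juice}\},\quad\{\mathtt{tea}\},\quad\{\mathtt{coffee}\},\quad\{\mathtt{juice}\}$$
predicts her choice on seven of the eight offers. ∎

One may therefore hope for two improvements of the representation theorem. Short instances of (SS5) might suffice to make a function linear on most inputs. Failing that, a different axiomatisation might make violations easy to find whenever a function is far from linear. We show that the first improvement needs instances of length at least of order $n=|A|$, and that the second is impossible.

Earlier limits on cycle axioms concern exact representation. Kraus, Lehmann and Magidor [11] showed that their rule Loop does not follow from cumulativity. Yaggie and Turán [18] showed that the acyclicity scheme of Horn revision cannot be replaced by finitely many postulates. For the economic literature, see [1,6]. The set systems of Parida and Moura [14] and of Ning [12] can carry a single cycle of exponential length. A long cycle, however, does not by itself force many values of a function to be changed. The proportion of values that can be kept is the index of Houtman and Maks [10], and this is the quantity we study.

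For arbitrary digraphs on $v$ vertices, it is known that girth of order $\log v$ is compatible with being far from acyclic [17], and that finding a cycle can then require $v^{\Omega(1)}$ queries [2,5]. Encoding vertices by alternatives would give only logarithmic cycle lengths and polynomial query bounds. We need an example on a constant fraction of all $2^n$ subsets. There the arcs cannot be prescribed freely, since a chosen set is revealed to be better than *every* other realizable subset of the input. We know of no earlier bounds of this kind for linear choice.

Let $\alpha(n,L)$ be the fraction of inputs on which agreement with some linear choice function is guaranteed, over all union-closed domains on $n$ alternatives, when (SS5) is assumed up to length $L$. Our contributions are the following.

- **[Approximate Representation]** We have $\alpha(n,L)\ge 2^{-3n\ln(2n)/L}$, which tends to $1$ if $L=\omega(n\log n)$. This is an application of Seymour's method [17].
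- **[Exponentially Small Agreement]** For $2\le L\le n$ and large $n$ we have $\alpha(n,L)\le 2^{-\Omega(n/(L\log^{7/2}L))}$. Thus the exponent above is correct up to polylogarithmic factors.
- **[Long and Hidden Cycles]** This is the main result. For every $\varepsilon>0$ there is $c>0$ with $\alpha(n,\lceil cn\rceil)\le\varepsilon$ for large $n$. The examples discard at most one alternative from each input, and finding inputs on which they contradict linearity takes more than $2^{cn}$ adaptive queries.

Section 2 fixes the notions we use. Sections 3, 4 and 5 present the three results. Section 6 treats theory change, and Section 7 concludes. The full proof of the main result is in Appendix A.

## 2 Background on Restricted Choice and Cycles

All sets are finite. Following [15], a *restricted choice structure* is a triple $\langle A,\mathbb S,\mathbb E\rangle$ with $\emptyset\ne\mathbb E\subseteq\mathbb S\subseteq\mathcal P(A)$. It is *union-closed* if $\mathbb S$ is closed under binary unions. Fix $K\in\mathbb E$. A linear order on $\mathbb E$ with least element $K$ defines a *$K$-minimal linear choice function*. This function maps $S\in\mathbb S$ to the least $E\in\mathbb E$ with $E\subseteq S$, and to $K$ if there is none.

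**Postulates.** For $C:\mathbb S\to\mathbb E$ consider the following conditions, in which all variables range over $\mathbb S$.

- (SS0) If $\mathbb E\cap\mathcal P(S)\ne\emptyset$, then $C(S)\subseteq S$.
- (SS1) $C(S)\subseteq S$ or $C(S)=K$.
- (SS2) If $K\subseteq S$, then $C(S)=K$.
- (SS3) If $C(S_1)\subseteq S_2$ and $C(S_2)\subseteq S_1$, then $C(S_1)=C(S_2)$.
- (SS4) If $C(S_1)\subseteq S_1\subseteq S_2$, then $C(S_2)\subseteq S_2$.
- (SS5$_\ell$) If $C(S_i\cup S_{i+1})=S_i$ for $1\le i<\ell$ and $S_1\ne S_\ell$, then $C(S_1\cup S_\ell)\ne S_\ell$.
- (SS6) If $C(S_1\cup S_2)=S_3$, then $C(S_1\cup S_3)=S_3$.

On a union-closed structure, $C$ is $K$-minimal linear if and only if all of these hold, with (SS5$_\ell$) for every $\ell$ [15, Section 5].

**Definition 2.1.** Let $L\ge2$ be an integer. A function $C$ on a union-closed structure is *$L$-acyclic* if it satisfies (SS0)–(SS4), (SS6), and (SS5$_\ell$) for all $\ell\le L$.

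We write $\alpha(n,L)$ for the largest $\alpha$ with the following property. For every union-closed structure with $|A|=n$ and every $K\in\mathbb E$, each $L$-acyclic function agrees with some $K$-minimal linear choice function on at least $\alpha|\mathbb S|$ inputs.

**Cycles.** A *cycle of $C$* of length $\ell$ is a sequence $(S_i)_{i\in\mathbb Z_\ell}$ of inputs such that $C(S_{i+1})\subseteq S_i$ for all $i$ and the values $C(S_i)$ are not all equal. It is *simple* if these values are pairwise distinct.

The members of any cycle contain a simple cycle of no greater length. Indeed, suppose $C(S_i)=C(S_j)$ with $i\ne j$. Then both $S_i,\dots,S_{j-1}$ and $S_j,\dots,S_{i-1}$ satisfy the cyclic inclusions, and on one of them the values are not all equal.

**Lemma 2.2.** *Let $C:\mathbb S\to\mathbb E$ be a function on a union-closed structure, and let $L\ge2$.*

*(a) If $C$ is $L$-acyclic, then it has no cycle of length at most $L$.*

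*(b) Suppose that $C(S)\subseteq S$ for all $S$, that (SS2) holds, and that $C$ has no cycle of length at most $L$. Then $C$ is $L$-acyclic.*

*(c) If $C$ satisfies (SS0)–(SS2) and $\mathbb X\subseteq\mathbb S$ contains no cycle of $C$, then some $K$-minimal linear choice function agrees with $C$ on $\mathbb X$.*

*Proof.* (a) Let $(S_i)$ be a simple cycle of length $\ell$, and put $E_i=C(S_i)$. Since $E_{i+1}\cup S_i=S_i$, postulate (SS6) gives $C(E_{i+1}\cup E_i)=E_i$ for all $i\in\mathbb Z_\ell$. This violates (SS5$_\ell$).

(b) Postulates (SS0), (SS1) and (SS4) are immediate. A violation of (SS3) is a cycle of length two. A violation of (SS5$_\ell$) yields the cycle $(S_i\cup S_{i+1})_{i\in\mathbb Z_\ell}$. Finally, if $S_3=C(S_1\cup S_2)$, then $S_3\subseteq S_1\cup S_3\subseteq S_1\cup S_2$. Applying (SS3) to these two unions gives (SS6).

(c) Put $C(S)\prec E$ whenever $S\in\mathbb X$, $E\in\mathbb E$, $E\subseteq S$ and $E\ne C(S)$. A closed chain of $\prec$ would yield a cycle in $\mathbb X$, and by (SS2) nothing precedes $K$. So $\prec$ extends to a linear order with least element $K$. If $S\in\mathbb X$ has a realizable subset, then $C(S)\subseteq S$ by (SS0), and $C(S)$ is the least such subset. Otherwise $C(S)=K$ by (SS1). ∎

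**Selectors.** A *selector* on $A$ is a map $C:\mathcal P(A)\to\mathcal P(A)$ with $C(S)\subseteq S$ for all $S$ and $C(A)=A$. We regard it as a function on $\langle A,\mathcal P(A),\mathbb E\rangle$ with $K=A$, where $\mathbb E$ is any family containing its image.

A linear order on $\mathcal P(A)$ *explains* $S$ if $C(S)$ is the least subset of $S$. Let $\operatorname{fit}(C)$ be the largest fraction of inputs explained by one order.

An order on a subfamily of $\mathcal P(A)$ can be extended by placing all other sets last. Therefore every linear choice function with domain $\mathcal P(A)$, whatever its realizable sets and fallback, agrees with $C$ on a fraction at most $\operatorname{fit}(C)$ of the inputs. By Lemma 2.2(b),
$$\alpha(n,L)\le\operatorname{fit}(C)\tag{1}$$
for every selector $C$ on $n$ alternatives without cycles of length at most $L$.

## 3 Approximate Representation

We first show what a truncated scheme does guarantee. The next lemma is a form of Seymour's ball-growing argument [17]. Haeupler et al. [9] prove bounds of the same exponential shape for directed low-diameter decompositions. We include the short proof.

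**Lemma 3.1.** *Let $n,h\ge1$ be integers and $\gamma=(2n)^{-1/h}$. A digraph with $v\le2^n$ vertices and no directed cycle of length at most $2h$ has an acyclic induced subgraph with at least $v^\gamma$ vertices.*

*Proof.* We use induction on $v$. For $v\le2$ the digraph is acyclic. For $v\ge3$, fix a vertex. Its out-ball and its in-ball of radius $h$ share only their centre, so one of them has at most $(v+1)/2\le2v/3$ vertices. Reversing all arcs if necessary, we assume that it is the out-ball.

Let $W_i$ be the out-ball of radius $i$, and let $x_i=|W_i|/v$. If $x_{i+1}>x_i^\gamma$ held for all $i<h$, we would get $x_h>2^{-n\gamma^h}=2^{-1/2}>2/3$. So $x_{i+1}\le x_i^\gamma$ for some $i<h$.

Apply the induction hypothesis to $W_i$ and to the complement of $W_{i+1}$. No arc leads from the first set to the second. Hence the union of the two acyclic sets is acyclic, and its size is at least
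$$v^\gamma\bigl(x_i^\gamma+(1-x_{i+1})^\gamma\bigr)\ge v^\gamma\bigl(x_{i+1}+1-x_{i+1}\bigr)=v^\gamma.\qquad∎$$

**Theorem 3.2.** *For all $n\ge1$ and $L\ge2$ we have $\alpha(n,L)\ge2^{-3n\ln(2n)/L}$.*

*Proof.* Let $C$ be $L$-acyclic. Draw an arc from $S$ to $T$ if $C(T)\subseteq S$ and $C(T)\ne C(S)$. By Lemma 2.2(a), Lemma 3.1 applies with $h=\lfloor L/2\rfloor\ge L/3$. It gives a family of at least $|\mathbb S|^\gamma\ge2^{-n(1-\gamma)}|\mathbb S|$ inputs that contains no simple cycle of $C$, and hence no cycle. Now use Lemma 2.2(c) and $1-\gamma\le\ln(2n)/h$. ∎

## 4 Choice Functions with Exponentially Small Agreement

A small defect becomes large when many independent choices are made at once.

**Example 4.1 (Continued from Example 1.1).** The guest stays for $m$ days. She receives all $m$ offers in advance and applies her rule to each day separately. The resulting selector on $3m$ alternatives is still $2$-acyclic. The proof below shows that its fit is at most $(7/8)^m$, even though a ranking may compare plans for the whole stay in an arbitrary way. ∎

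For general $L$ we need a long cycle on few alternatives. We take it from Ning's bound on clique coverings of complements of cycles, stated here as a set representation.

**Theorem 4.2 (Ning [12]).** *There is a constant $c_0$ such that for every $v\ge4$ there are a set $B$ with*
$$|B|\le\log_2v+\tfrac52\log_2\log_2v+c_0$$
*and sets $X_i\subseteq B$, $i\in\mathbb Z_v$, such that for distinct $i,j$ we have $X_i\cap X_j=\emptyset$ exactly when $i-j=\pm1$.*

We bound the fit by the rank method known from Sperner capacity [3,4]. Products of directed cycles were used in a related way for network coding [8].

**Theorem 4.3.** *There is an absolute constant $c>0$ such that, for all large $n$ and all $2\le L\le n$,*
$$\alpha(n,L)\le 2^{-cn/(L(\log_2L)^{7/2})}.$$

*Proof.* Let $\ell=L+1\ge3$ and apply Theorem 4.2 with $v=2\ell$. Put $k=|B|$, $E_i=X_{2i}$ and $U_i=B\setminus X_{2i+1}$ for $i\in\mathbb Z_\ell$. Then
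$$E_j\subseteq U_i\iff j\in\{i,i+1\}.$$
Since $\ell\ge3$, the intervals $J_i=\{S:E_i\subseteq S\subseteq U_i\}$ are pairwise disjoint, and none contains $B$. Define a selector $C_0$ on $B$ by $C_0(S)=E_i$ for $S\in J_i$, and $C_0(S)=S$ outside the intervals.

[*Cycles of $C_0$.*] Consider a simple cycle. Some member lies in an interval, since otherwise the members would form a closed chain of inclusions. Let $S_p\in J_i$, and let $S_q\in J_j$ be the next member that lies in an interval. Then
$$E_j\subseteq S_{q-1}\subseteq\dots\subseteq S_p\subseteq U_i,$$
so $j\in\{i,i+1\}$. If $j=i$, then $S_{p+1}\in J_i$, which contradicts simplicity. So the index always increases by one, and the cycle has length at least $\ell$.

[*The product.*] Split $A$ into $m=\lfloor n/k\rfloor$ copies of $B$ and a remainder. Let $C$ act as $C_0$ on each copy and as the identity on the remainder. Along a cycle of $C$ the part in the remainder is constant, so the cycle restricts to a cycle of $C_0$ on some copy. Hence $C$ has no cycle of length at most $L$.

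[*The fit.*] Let $M_0$ be the real matrix indexed by $\mathcal P(B)$ with ones on the diagonal, with $M_0(U_i,U_{i+1})=-1$, and with zeros elsewhere. The rows indexed by the $U_i$ sum to zero, so its rank is at most $2^k-1$. Let $M=M_0^{\otimes m}\otimes \mathrm{Id}$, indexed by $\mathcal P(A)$. It has unit diagonal and rank at most $(1-2^{-k})^m2^n$.

Suppose $S\ne T$ and $M(S,T)\ne0$. Then $S$ and $T$ agree on the remainder. On each copy they either agree or form a pair $(U_i,U_{i+1})$, and the latter occurs at least once. Hence $C(T)\subseteq S$ and $C(T)\ne C(S)$. An order that explains $S$ therefore puts $C(S)$ strictly before $C(T)$.

Sort the inputs explained by an order according to their values under $C$. The corresponding principal submatrix of $M$ is triangular with unit diagonal, so its size is at most the rank of $M$. Thus
$$\operatorname{fit}(C)\le(1-2^{-k})^m\le\exp(-m2^{-k}).$$
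We have $2^k=O(L\log^{5/2}L)$ and $k=O(\log L)$, and $m\ge n/(2k)$ for large $n$. The claim follows from (1). ∎

## 5 Choice Functions with Long and Hidden Cycles

The functions of Section 4 have two weaknesses. The bound on their fit stops being small before $L$ reaches order $n$. Also, inspecting a single copy of $B$ exposes a cycle with polynomially many queries. A different construction removes both.

**Theorem 5.1 (Main Theorem).** *For every $0<\varepsilon<1$ there is $c>0$ such that, for all large $n$, there is a random selector $C$ on a set $A$ of $n$ alternatives with the following properties.*

*(a) With probability one, $C$ is $\lceil cn\rceil$-acyclic and $|S\setminus C(S)|\le1$ for all $S$.*

*(b) With probability one, $\operatorname{fit}(C)\le\varepsilon$.*

*(c) Let an adaptive, possibly randomised, algorithm evaluate $C$ on at most $2^{cn}$ inputs. With probability at least $1-2^{-cn}$, some $A$-minimal linear choice function for $\langle A,\mathcal P(A),\mathcal P(A)\rangle$ agrees with $C$ on all of them.*

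*Proof (outline).* The full proof is in Appendix A and has four steps.

In *Step 1* we split a set of alternatives into blocks. The part of an input outside a block determines a small random *key* inside that block, and only elements of a key may be discarded. The resulting graph of comparisons has bounded degree, but its edges exchange random alternatives. Few inputs lie on short cycles, and we exempt those from discarding.

In *Step 2* we show that linear orders produce too few patterns to predict the discarded elements.

In *Step 3* we show that an algorithm which finds a cycle must, at some moment, have two explored regions joined by an unexplored path of length $\Theta(n)$. This is exponentially unlikely.

In *Step 4* we combine a constant number of copies, so that the construction acts on almost every input. ∎

Theorems 3.2 and 5.1 locate, up to a logarithmic factor, the length at which the scheme starts to enforce approximate linearity.

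**Corollary 5.2.** *Let $L=L(n)\ge2$. If $L=o(n)$, then $\alpha(n,L)\to0$. If $L=\omega(n\log n)$, then $\alpha(n,L)\to1$.*

Part (c) does not depend on the choice of axioms. Answers that are shared with a linear choice function cannot refute any postulate that holds for all such functions. In the terminology of property testing, this gives the following bound for one-sided error.

**Corollary 5.3.** *Fix $0<\varepsilon<1$. Suppose an algorithm always accepts the $A$-minimal linear choice functions for $\langle A,\mathcal P(A),\mathcal P(A)\rangle$, and rejects each selector of fit at most $\varepsilon$ with probability at least $2/3$. Then it makes $2^{\Omega(n)}$ queries in the worst case.*

*Proof.* The algorithm must accept whenever its answers are shared with such a linear function. Apply Theorem 5.1(b) and (c). ∎

Since $2^n$ queries reveal the whole function, this is optimal up to the constant in the exponent. For comparison, submodularity of a function on $\mathcal P(A)$ can be tested at constant distance with $2^{O(\sqrt n\log n)}$ queries [16], and $2^{\Omega(\sqrt n)}$ queries are necessary [13].

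## 6 Application in Theory Change

A change operator $\circ:\mathcal P(A)\times\mathcal P(A)\to\mathcal P(A)$ is *linear choice-based* if each map $S\mapsto K\circ S$ is a $K$-minimal linear choice function for some structure $\langle A,\mathcal P(A),\mathbb E_K\rangle$. These operators are characterised in [15, Section 6.1] by postulates (LCR1)–(LCR6), which say that each of these maps satisfies (SS1)–(SS6). We call an operator *$L$-acyclic* if it satisfies these postulates with the cycle scheme restricted to length at most $L$.

**Corollary 6.1.** *Let $|A|=n$.*

*(a) For every $\varepsilon>0$ there is $c>0$ such that, for large $n$, some $\lceil cn\rceil$-acyclic operator agrees with each linear choice-based operator on at most $\varepsilon4^n$ pairs $(K,S)$.*

*(b) For $L\ge 2$, every $L$-acyclic operator agrees with some linear choice-based operator on at least $2^{-3n\ln(2n)/L}4^n$ pairs.*

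*Proof.* (a) Assume $\varepsilon<1$ and take $C$ from Theorem 5.1 with fit at most $\varepsilon/2$. Put $K\circ S=K$ if $K\subseteq S$, and $K\circ S=C(S)$ otherwise. If one member of a cycle of $S\mapsto K\circ S$ contained $K$, then so would its predecessor, and hence all members. All values would then be equal. So every such cycle is a cycle of $C$, and Lemma 2.2(b) gives the postulates. Only $3^n$ pairs have $K\subseteq S$, so the agreement is at most $3^n+\frac\varepsilon2 4^n$.

(b) Let $\mathbb E_K$ be the image of $S\mapsto K\circ S$. It contains $K$ by (SS2). Each $E=K\circ T$ in it satisfies $K\circ E=E$. For $E=K$ this is (SS2). Otherwise $E\subseteq T$, and it follows from (SS6) applied to $E\cup T$. Now (SS4) yields (SS0), and we apply Theorem 3.2 for each $K$. ∎

## 7 Conclusion

On $n$ alternatives, the postulates of [15] with cycles of length $o(n)$ do not guarantee agreement with a linear choice function on any fixed positive fraction of the inputs. On union-closed domains, cycles of length $\omega(n\log n)$ guarantee agreement on almost all inputs. Even a function that is far from linear may require exponentially many queries before any sound postulate is seen to fail.

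We leave two questions open. The first is the gap between $n$ and $n\log n$, which comes from the iterated logarithm in Seymour's argument. The second is whether Corollary 5.3 extends to algorithms that may also err on linear functions.

## A Supplementary Material

This appendix proves Theorem 5.1. Section A.1 defines a random selector $C_0$, and Sections A.2–A.5 carry out the four steps of the outline. Two ingredients are classical. Letting the other blocks control the changes in one block is the idea of a Feistel network. Removing the few short cycles of a random structure goes back to Erdős [7].

### A.1 The Random Selector

Fix $\varepsilon$ and let $\rho=\lceil32/\varepsilon\rceil$. Choose an integer $d$ so large that, with $r=\rho2^d$,
$$d\ge4\rho,\qquad(1-2^{-d})^r-\frac\rho d\ge\frac{e^{-\rho}}2,\qquad\frac{\rho+1}{\log_2d}\le e^{-\rho},\qquad2d^3\Bigl(\frac{16}r\Bigr)^{1/6}\le d^{-20}.\tag{2}$$
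The numbers $\rho,d,r$ stay fixed, and all asymptotic notation refers to a further integer $b\to\infty$. Let $B$ be the disjoint union of *blocks* $B_1,\dots,B_r$ of size $b$, and let $k=rb$.

A set $X\subseteq B$ is *even* if it meets every block in an even number of elements. It has *type $t$* if $B_t$ is the only block that it meets in an odd number. There are $N=2^{k-r}$ even sets, and $N$ sets of each type.

A *line of type $t$* is a class of $2^b$ subsets of $B$ that agree outside $B_t$. Independently for each line of type $t$, choose a uniformly random $d$-element subset of $B_t$, called its *key*. We write $I_t(X)$ for the key of the line of type $t$ that contains $X$.

**Definition A.1.** An even set $E$ is a *vertex* if $I_t(E)\not\subseteq E$ for every $t$, and $|I_t(E)\setminus E|=1$ for at most $d^2$ values of $t$.

A set $S$ of type $t$ is *marked* if $I_t(S)\subseteq S$ and $|S\cap B_t|\le b/2$. Its *options* are the $d$ even sets $S\setminus\{x\}$ with $x\in I_t(S)$. Its *line* $\lambda(S)$ is the line of type $t$ that contains $S$. This line also contains all options of $S$.

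We record two facts.

- **(F1)** If a vertex $E$ arises from a marked set $S$ by deleting one element, then $E$ is an option of $S$. Indeed, if $S$ has type $t$, the deleted element lies in $B_t$ by parity. It lies in $I_t(S)=I_t(E)$ because $I_t(E)\not\subseteq E$.
- **(F2)** The only marked set of type $t$ that can have $E$ as an option is $E\cup I_t(E)$, and this requires $|I_t(E)\setminus E|=1$. So a vertex is an option of at most $d^2$ marked sets.

A *walk* of length $\ell$ is a sequence $E_0,S_1,E_1,\dots,S_\ell,E_\ell$ of vertices $E_i$ and marked sets $S_i$ such that $E_{i-1}$ and $E_i$ are distinct options of $S_i$, and $S_i\ne S_{i+1}$. By (F2), consecutive marked sets have different types. The *lines of the walk* are $\lambda(S_1),\dots,\lambda(S_\ell)$. The walk is *proper* if they are distinct.

A marked set $S$ is *bad* if there is a proper walk of length $2\le\ell\le2b$ with $S_1=S$ and $E_\ell\in\lambda(S)$.

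Finally, give each $S\subseteq B$ a uniformly random *pointer* $j(S)\in\{1,\dots,d\}$, independently of each other and of the keys. For marked $S$, let $f(S)$ be the option obtained by deleting the $j(S)$-th element of the key, in a fixed order of $B$.

**Definition A.2.** A set $S$ is *active* if it is marked, it is not bad, and $f(S)$ is a vertex. Put $C_0(S)=f(S)$ if $S$ is active, and $C_0(S)=S$ otherwise.

We write $\mathcal V$, $\mathcal M$ and $\mathcal D$ for the families of vertices, marked sets and active sets. The set $B$ is not marked, so $C_0$ is a selector. Vertices are not marked, so every value of $C_0$ is a fixed point of $C_0$.

### A.2 Walks and Short Cycles

**Proposition A.3.** *Let $(S_i)$ be a simple cycle of $C_0$, extended periodically to all $i\in\mathbb Z$. Then all $S_i$ are active, and*
$$C_0(S_i),\,S_i,\,C_0(S_{i+1}),\,\dots,\,S_{i+\ell-1},\,C_0(S_{i+\ell})$$
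*is a proper walk for all $i$ and all $1\le\ell\le2b+1$. In particular, $C_0$ has no cycle of length at most $2b$.*

*Proof.* Put $F_i=C_0(S_i)$. If $S_i$ is not active, then $F_{i+1}\subsetneq S_i=F_i$. If $S_i$ is active, then it is not a fixed point, so $F_{i+1}\subsetneq S_i$ and $|F_{i+1}|\le|F_i|$. By periodicity, all $S_i$ are active and all $F_i$ have the same size. So the $F_i$ are vertices, and $F_{i+1}$ is an option of $S_i$ by (F1). By simplicity, the displayed sequences are walks.

Suppose $\lambda(S_i)=\lambda(S_j)$ with $0<j-i\le2b$, and take $j-i$ minimal. Then $j-i\ge2$, because consecutive types differ. The walk from $F_i$ to $F_j$ is proper, and $F_j\in\lambda(S_j)=\lambda(S_i)$. So $S_i$ is bad, a contradiction. ∎

The next estimate shows that few sets are bad. It will also give the query bound.

**Lemma A.4.** *Let $\Lambda$ be a set of lines, and condition on any values of their keys. Let $E$ be an even set, let $\mu$ be a line, and let $2\le\ell\le2b$. The probability that some proper walk of length $\ell$, with no line in $\Lambda$, leads from $E$ to a member of $\mu$ is at most*
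$$p_\ell:=(2d^3)^\ell(8\ell/k)^{\ell/6}\le d^{-20\ell}.$$

*Proof.* A walk from $E_0=E$ is determined by the pairs $(x_i,y_i)$ with $S_i=E_{i-1}\cup\{x_i\}$ and $E_i=S_i\setminus\{y_i\}$. Each pair consists of two distinct elements of one block $B_{t_i}$. There are $P=rb(b-1)$ such ordered pairs.

Call a sequence of $\ell$ such pairs a *candidate* if it meets the following conditions, none of which involves the keys:

- $x_i\notin E_{i-1}$, $y_i\in E_{i-1}$ and $|S_i\cap B_{t_i}|\le b/2$ for all $i$;
- consecutive types $t_i$ differ;
- the lines of type $t_i$ through the $S_i$ are distinct and lie outside $\Lambda$;
- $E_\ell\in\mu$.

[*The probability of one candidate.*] A candidate is a walk only if $\{x_i,y_i\}\subseteq I_{t_i}(S_i)\subseteq S_i$ for all $i$. These events are independent. With $s=|S_i\cap B_{t_i}|\le b/2$, the $i$-th has probability
$$\frac{\binom{s-2}{d-2}}{\binom bd}=\frac{d(d-1)}{b(b-1)}\cdot\frac{\binom{s-2}{d-2}}{\binom{b-2}{d-2}}\le\frac{d^2\,2^{-(d-2)}}{b(b-1)}=\frac{4\rho d^2}{P}\le\frac{d^3}P.$$

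[*The number of candidates.*] Let $t$ be the type of $\mu$. Let $\Delta$ be the set of elements outside $B_t$ on which $E$ differs from the members of $\mu$. We may assume $|\Delta|\le2\ell$, since otherwise there is no candidate. Call step $i$ *old* if $x_i$ or $y_i$ lies in $\Delta\cup\{x_j,y_j:j<i\}$, and *new* otherwise.

In a candidate, at least $\lfloor\ell/2\rfloor\ge\ell/3$ steps have a type other than $t$. Suppose $u$ of these are new. They change the membership of $2u$ distinct elements outside $B_t\cup\Delta$. Each of these changes must be undone by a later step. Such a step is old, has a type other than $t$, and undoes at most two changes. So at least half of the steps of type other than $t$ are old, and a candidate has at least $\ell/6$ old steps.

Now draw $\ell$ pairs independently and uniformly. Each of $x_i$ and $y_i$ is uniform on $B$. Given the earlier steps, step $i$ is therefore old with probability at most $2\cdot4\ell/k\le 16/r\le1$. A union bound over the positions of the old steps shows that there are at most $P^\ell2^\ell(8\ell/k)^{\ell/6}$ candidates.

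Multiplying the two estimates gives $p_\ell$. The bound $p_\ell\le d^{-20\ell}$ follows from $8\ell/k\le16/r$ and (2). ∎

By (F2), a bad set is determined by its type $t$ and the first vertex $E_0$ of a witnessing walk. That walk ends on the line of type $t$ through $E_0$. Lemma A.4 with $\Lambda=\emptyset$ thus bounds the expected number of bad sets by
$$rN\sum_{\ell=2}^{2b}p_\ell=o(N).\tag{3}$$
The sum tends to zero because $p_\ell\le d^{-20\ell}$ and $p_\ell\to0$ for each fixed $\ell$.

### A.3 Agreement with Linear Orders

Let $g$ be the maximum, over all linear orders on the even sets, of the number of marked sets $S$ whose least option is $f(S)$. Put $\delta=e^{-\rho}2^{-r-1}$. We write $\operatorname{Ex}$ for expectation.

**Proposition A.5.** *For large $b$, with probability at least $\delta$ we have*
$$|\mathcal D|\ge\delta2^k\qquad\text{and}\qquad|\mathcal V|+g\le\tfrac\varepsilon2|\mathcal D|.\tag{4}$$

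*Proof.* [*Vertices and marked sets.*] Call $X$ *balanced* if $\bigl||X\cap B_t|-b/2\bigr|\le b^{2/3}$ for all $t$. All but $o(N)$ sets are balanced. Uniformly over all $X$ that differ from a balanced set in at most one element,
$$\Pr[I_t(X)\subseteq X]=2^{-d}+o(1),\qquad\Pr[|I_t(X)\setminus X|=1]=d2^{-d}+o(1).$$
For fixed $X$, the keys $I_1(X),\dots,I_r(X)$ are independent. Also, $(\frac12+o(1))N$ sets $S$ of type $t$ satisfy $|S\cap B_t|\le b/2$. Since $r2^{-d}=\rho$, we obtain
$$\operatorname{Ex}|\mathcal V|\le(e^{-\rho}+o(1))N,\qquad\operatorname{Ex}|\mathcal M|=(\rho/2+o(1))N.$$

[*Active sets.*] Let $S$ be balanced and of type $t$. Condition on its pointer and on a value of $I_t(S)$ that makes it marked. This fixes $E=f(S)$, and $|I_t(E)\setminus E|=1$. The other $r-1$ keys of $E$ remain independent and uniform.

With probability at least $(1-2^{-d})^r-o(1)$, none of them is contained in $E$. The expected number of them with exactly one element outside $E$ is at most $\rho d+o(1)$. By Markov's inequality, this number reaches $d^2$ with probability at most $\rho/d+o(1)$. By (2), the set $E$ is thus a vertex with probability at least $e^{-\rho}/2-o(1)$. Together with (3), this gives
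$$\operatorname{Ex}|\mathcal D|\ge(\rho e^{-\rho}/4-o(1))N.$$

[*Linear orders.*] Condition on all keys. Each linear order on the even sets defines a map $\varphi$ that sends every marked set to its least option. Just as an acyclic orientation is determined by its in-degrees, such a map is determined by the sizes of its fibres. To see this, let $\varphi$ and $\psi$ have the same fibre sizes, and let $\operatorname{rk}$ denote the position in an order defining $\varphi$. Then $\sum_S\operatorname{rk}\varphi(S)=\sum_S\operatorname{rk}\psi(S)$, while $\operatorname{rk}\varphi(S)\le\operatorname{rk}\psi(S)$ for each $S$. Hence $\varphi=\psi$.

The fibre sizes are $N$ nonnegative integers with sum $|\mathcal M|$, so there are at most $2^{|\mathcal M|+N}$ such maps. Let $a(\varphi)$ count the marked sets with $\varphi(S)=f(S)$. The pointers are independent, so
$$\operatorname{Ex}\,d^{\,g}\le\sum_\varphi\operatorname{Ex}\,d^{\,a(\varphi)}\le2^{|\mathcal M|+N}(2-1/d)^{|\mathcal M|}\le2^{2|\mathcal M|+N}.$$
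By Jensen's inequality, the conditional expectation of $g$ is at most $(2|\mathcal M|+N)/\log_2d$. Averaging over the keys and using (2) gives $\operatorname{Ex}g\le(e^{-\rho}+o(1))N$.

[*Conclusion.*] Let $Z=\frac\varepsilon2|\mathcal D|-|\mathcal V|-g$. Since $\varepsilon\rho\ge32$, for large $b$ we have
$$\operatorname{Ex}Z\ge(2-o(1))e^{-\rho}N\ge2\delta2^k.$$
As $Z\le2^k$, it follows that $\Pr[Z\ge\delta2^k]\ge\delta$. This event implies (4). ∎

### A.4 Finding a Cycle

**Proposition A.6.** *Fix the pointers. Let a deterministic procedure reveal the keys of at most $q$ lines, one at a time and adaptively. The probability that $C_0$ has a simple cycle all of whose lines are revealed is at most $2q^32^bd^{-20b}$.*

*Proof.* For $0\le\tau\le q$, let $\Lambda_\tau$ be the set of lines revealed in the first $\tau$ steps. Suppose that such a cycle exists, and extend it periodically. Let $\tau$ be the largest index for which some $b$ consecutive lines of the cycle avoid $\Lambda_\tau$. Then $\tau<q$.

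No $2b$ consecutive lines avoid $\Lambda_\tau$. Otherwise, by maximality of $\tau$, both halves of this stretch would contain the single line in $\Lambda_{\tau+1}\setminus\Lambda_\tau$. But $2b$ consecutive lines are distinct by Proposition A.3.

So there is a run of $\ell$ consecutive lines outside $\Lambda_\tau$, with $b\le\ell<2b$, that is preceded and followed by lines in $\Lambda_\tau$. By Proposition A.3, the following event occurs.

> $H_\tau$: There is a proper walk of length $\ell\in[b,2b)$, with no line in $\Lambda_\tau$, whose first and last vertices lie on lines in $\Lambda_\tau$.

Now fix any $\tau<q$ and condition on the first $\tau$ steps. The unrevealed keys remain independent and uniform. There are at most $q2^b$ possible first vertices and at most $q$ possible target lines. Lemma A.4 gives
$$\Pr[H_\tau]\le q^22^b\sum_{\ell\ge b}d^{-20\ell}\le2q^22^bd^{-20b}.$$
Summing over $\tau$ proves the claim. ∎

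Put $\mathcal Q=\mathcal V\cup\mathcal D$, and note that $\mathcal Q=C_0^{-1}(\mathcal V)$.

**Lemma A.7.** *Given the pointers and a set $X\subseteq B$, one can compute $C_0(X)$ and decide whether $X\in\mathcal Q$ by revealing at most $rd^{6b}$ keys. If $X$ is marked, the key of $\lambda(X)$ is among them.*

*Proof.* To *inspect* an even set means to reveal its $r$ keys. This decides whether it is a vertex. By (F2), it also determines the marked sets that have it as an option, and their options.

If $X$ is even, inspect it. If $X$ is neither even nor of some type, no key is needed. If $X$ has type $t$, reveal $I_t(X)$ to decide whether it is marked. If it is, it remains to decide whether $f(X)$ is a vertex and whether $X$ is bad.

For this we enumerate all walks of length at most $2b$ with $S_1=X$. We first inspect the $d$ options of $X$. By (F2), each vertex reached leads to at most $d^3$ further even sets. So at most $d(1+d^3+\dots+d^{3(2b-1)})\le d^{6b}$ sets are inspected. Their keys include $I_t(X)$. ∎

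### A.5 From the Random Selector to the Main Theorem

Choose $m$, depending only on $\varepsilon$, with $(1-\delta)^m\le\varepsilon/2$. Given a large $n$, let $b=\lfloor n/(mr)\rfloor$. Split $A$ into $m$ numbered copies of $B$ and a remainder. The *trace* of $S\subseteq A$ on a copy is its intersection with that copy, viewed as a subset of $B$.

Define $C(S)$ as follows. If no trace of $S$ lies in $\mathcal Q$, let $C(S)=S$. Otherwise take the first copy on which the trace $X$ lies in $\mathcal Q$, replace $X$ by $C_0(X)$, and keep the rest of $S$. Then $C$ is a selector that discards at most one element from each input.

**Lemma A.8.** *For every cycle of $C$, the traces on some copy form a cycle of $C_0$.*

*Proof.* Let $(S_i)$ be a cycle of $C$. Some member has a trace in $\mathcal Q$, since otherwise $C$ fixes all $S_i$ and they coincide. Take the first copy on which some member has its trace in $\mathcal Q$, and let $X_i$ be the trace of $S_i$ there. As $C_0$ fixes all sets outside $\mathcal Q$, the trace of $C(S_i)$ on this copy is $C_0(X_i)$ for every $i$. So $C_0(X_{i+1})\subseteq X_i$ for all $i$.

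Suppose that all $C_0(X_i)$ are equal. Since $\mathcal Q=C_0^{-1}(\mathcal V)$, all $X_i$ then lie in $\mathcal Q$. Hence $C$ changes no $S_i$ outside this copy. The parts outside the copy form a closed chain of inclusions, so they coincide. Then all $C(S_i)$ are equal, a contradiction. ∎

**Lemma A.9.** *If (4) holds, then $\operatorname{fit}(C)\le\varepsilon$.*

*Proof.* Fix a linear order on $\mathcal P(A)$. The inputs with no trace in $\mathcal Q$ form a fraction at most $(1-\delta)^m\le\varepsilon/2$.

Group the other inputs by the first copy with a trace in $\mathcal Q$ and by their part $Y$ outside that copy. Each group has the form $\{Y\cup X:X\in\mathcal Q\}$. Order the even sets $E$ by the position of $Y\cup E$. If $X$ is active and $Y\cup X$ is explained, then $f(X)$ is the least option of $X$ in this order. So at most $|\mathcal V|+g\le\frac\varepsilon2|\mathcal Q|$ inputs of each group are explained. ∎

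*Proof of Theorem 5.1.* Let $c=1/(2mr)$, so that $b\ge cn$ for large $n$. Draw the keys and pointers conditioned on (4), and form $C$.

By Proposition A.3 and Lemma A.8, the selector $C$ has no cycle of length at most $2b$. Lemma 2.2(b) gives part (a). Part (b) is Lemma A.9.

For part (c), first consider the unconditioned distribution. Fix the pointers and the random bits of the algorithm. We answer each query by applying Lemma A.7 to all $m$ traces. In total this reveals at most $q=2^bmrd^{6b}$ keys.

Suppose that the queried inputs contain a cycle of $C$. By Lemma A.8, their traces contain a cycle of $C_0$, and hence a simple one. Its members are marked by Proposition A.3, so all its lines have been revealed. By Proposition A.6, this has probability at most
$$2q^32^bd^{-20b}=2(mr)^3(16/d^2)^b.$$
The same bound holds after averaging over the pointers and the random bits. By Proposition A.5, conditioning on (4) increases it by a factor at most $1/\delta$. Since $d\ge128$, the result is at most $2^{-b}\le2^{-cn}$ for large $n$.

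Outside this event the queried inputs contain no cycle of $C$. Lemma 2.2(c) then provides an $A$-minimal linear choice function that gives the same answers. ∎
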